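# A VARIABLE METRIC PROXIMAL CHEBYSHEV CENTER CUTTING PLANE ALGORITHM AND ITS COMPLEXITY FOR AN UNKNOWN SEMINORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Lv, Guo, Gao and Zhao gave an $O(1/\varepsilon^3)$ iteration bound for a proximal Chebyshev center cutting plane algorithm that minimizes a finite convex function on $\mathbb R^n$. We let the subproblem choose its own metric, at the price of solving a log-determinant program instead of a quadratic program. Suppose that the $\varepsilon$-solutions contain an open ball of radius $\varepsilon$ in some seminorm $\nu$, centered within Euclidean distance $D$ of the starting point. The new algorithm then finds an $\varepsilon$-solution in $O(1+\Lambda_\nu(D^2/\varepsilon^2)+|\ln(D/\rho)|)$ iterations. Here $\Lambda_\nu$ is an explicit function defined by Gram determinants, and $\rho>0$ is the only parameter of the algorithm. For every $\nu$, any deterministic method needs at least $\Lambda_\nu(D^2/\varepsilon^2)/400$ oracle calls on this class, even if it knows $\nu$, $D$ and $\varepsilon$. The bound is $O(1/\varepsilon^2)$ for Lipschitz functions and $O(1/\varepsilon)$ for averages of Lipschitz convex losses of bounded linear forms, in both cases independently of $n$.

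*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 65K05, 90C60.

*Key words and phrases.* Nonsmooth optimization, localization set, Chebyshev center, inscribed ellipsoid, oracle complexity.

## 1. Introduction

Lagrangian relaxation, robust regression and classification all lead to convex functions that are not differentiable. We study the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $f^*=\inf f$ is finite. At a trial point $z$ an oracle returns $f(z)$ and one subgradient. A point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*<\varepsilon$.

Elzinga and Moore [6] place the next trial point at the center of the largest ball in a localization set, and Ouorou [16] added a proximal term to this rule. Adapting Kiwiel's analysis of bundle methods [11], Shen, Lv, Guo, Gao and Zhao [19, Theorem 3.5] obtained the iteration bound $O(1/\varepsilon^3)$ for their version of the algorithm, called pc³pa.

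Better bounds are known for other methods. Let $f$ be $G$-Lipschitz, with a minimizer within distance $D$ of the starting point $x^1$. The order $G^2D^2/\varepsilon^2$ is optimal in high dimension [15]. It is reached by suitably tuned or modified proximal bundle methods [5, 13] and by parameter-free level methods [9]. In low dimension, the inscribed ellipsoid method [21] and the volumetric method [22] depend only logarithmically on $1/\varepsilon$. Rodomanov and Nesterov [17] asked for a rate joining the two regimes, and the recent preprint [23] obtains the optimal order $n\ln(1+G^2D^2/(n\varepsilon^2))$.

These bounds treat all directions alike, although $f$ may be steep in some and almost flat in others. Gladin [7] replaces the factor $n$ in the volumetric bound by the number of directions that his method discovers. For a given pair of norms, Bullins, Guzmán, Martínez-Rubio and Molina [2] bound the oracle complexity through the sequential fat-shattering dimension. This work and [14] determine the high-dimensional $\ell_p/\ell_q$ rates up to logarithmic factors.

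We give one Chebyshev center algorithm that adapts to every seminorm, without knowing it and without a multiplicative logarithmic loss. For a seminorm $\nu$ on $\mathbb R^n$ let

$$\mathcal G_\nu=\{g:\langle g,d\rangle\le\nu(d)\ \text{for all }d\in\mathbb R^n\}.$$

Let $\Delta_m$ be the largest Gram determinant $\det(\langle\xi_i,\xi_j\rangle)_{i,j\le m}$ with $\xi_1,\dots,\xi_m\in\mathcal G_\nu$. Put $\Delta_0=1$ and

$$\Lambda_\nu(s)=\ln\sum_{m=0}^n\frac{\Delta_m s^m}{m!},\qquad s>0.\tag{2}$$

For $D,\varepsilon>0$, let $\mathcal F(\nu,D,\varepsilon)$ be the class of functions in (1) for which some point $u$ satisfies

$$\|u-x^1\|\le D,\qquad f(u+d)<f^*+\varepsilon\quad\text{whenever }\nu(d)<\varepsilon.\tag{3}$$

It contains the class $\mathcal L(\nu,D)$ of convex functions that have a minimizer within distance $D$ of $x^1$ and satisfy $|f(x)-f(y)|\le\nu(x-y)$ for all $x,y$.

Theorem 3.5 shows that for every $f\in\mathcal F(\nu,D,\varepsilon)$ our algorithm finds an $\varepsilon$-solution in

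$$O\big(1+\Lambda_\nu(D^2/\varepsilon^2)+|\ln(D/\rho)|\big)$$

iterations, with an absolute constant. The parameter $\rho>0$ is arbitrary, and $\nu$, $D$, $\varepsilon$ and $f^*$ are not used. The choice $\nu=G\|\cdot\|$ recovers the order in [23]. Other seminorms give dimension-free bounds with exponents below $2$ (Corollary 3.6).

Theorem 4.3 shows that the term $\Lambda_\nu$ is optimal on $\mathcal F(\nu,D,\varepsilon)$ among deterministic methods, up to an absolute factor, for all $\nu,n,D,\varepsilon$. On $\mathcal L(\nu,D)$ the same holds when $\nu=\|A\,\cdot\|$ for a matrix $A$, and it holds up to a logarithmic factor for every $\nu$. To our knowledge, both this characterization and its attainment by a single algorithm are new.

Several ingredients come from earlier work.

- Inscribed ellipsoids were introduced as a cutting plane rule in [21]. Lemma 3.2 is a regularized analogue of the volume inequalities in [10, 21].
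- Regularized volumetric barriers appear in [12], on which [23] builds.
- The objective of our subproblem is twice a Gaussian relative entropy. Gaussian margin machines [4] minimize it under similar constraints.
- Log-determinant bounds are familiar from the second-order perceptron [3].
- Homogenization is classical. A conic lifting is used to remove learning rates in [8].

Section 2 describes the algorithm and Section 3 proves the upper bound. Section 4 constructs worst-case functions, and Section 5 compares the results with those for pc³pa.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{Id}$ is the identity matrix, $\|a\|_Q=\langle Qa,a\rangle^{1/2}$ and $\ln_+=\max\{\ln,0\}$, with $\ln0=-\infty$.

## 2. Variable metric proximal Chebyshev center cutting plane algorithm

Let $z^1,\dots,z^k$ be the trial points, let $g^i\in\partial f(z^i)$, and write

$$\ell_i(x)=f(z^i)+\langle g^i,x-z^i\rangle .$$

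Let $x^k$ be the best trial point so far, and let $I^k\subset\{1,\dots,k\}$ index the stored cuts. The localization set of [16, 19] consists of the pairs $(x,r)$ with $\ell_i(x)\le r\le f(x^k)$ for $i\in I^k$. The subproblem of pc³pa weighs the radius of a ball in this set against a proximal term. We change it in two ways.

First, we eliminate $r$ and pass to a cone. For a scale $\rho_k>0$ and $I\subset I^k$, put

$$C_k(I)=\big\{(y,t)\in\mathbb R^n\times\mathbb R:\ t\ge0,\ \ \rho_k\langle g^i,y\rangle+t\,(\ell_i(x^1)-f(x^k))\le0\ \ (i\in I)\big\}.\tag{4}$$

A pair $p=(y,t)$ with $t>0$ represents the point $z=x^1+\rho_ky/t$. The $i$th constraint then reads $t(\ell_i(z)-f(x^k))\le0$. Moreover,

$$\|p\|^2=t^2+(t/\rho_k)^2\|z-x^1\|^2 .$$

So $\|p\|^2$ contains a proximal term centered at $x^1$, whose weight is a variable of the subproblem.

Second, the metric of the ball is also a variable. For $p\in\mathbb R^{n+1}$ and a symmetric positive definite matrix $Q$, define

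$$E(p,Q)=\{p+Q^{1/2}v:\|v\|\le1\},\qquad \Phi(p,Q)=\|p\|^2+\operatorname{tr}Q-\ln\det Q-(n+1).$$

Since $\lambda-\ln\lambda\ge1$ for $\lambda>0$, we have $\Phi\ge0$. For a closed convex set $C$ with nonempty interior, the subproblem is

$$V(C)=\inf\{\Phi(p,Q):E(p,Q)\subset C\}.\tag{5}$$

**Variable Metric Proximal Chebyshev Center Cutting Plane Algorithm for (1):**

**Step 0:** Choose $\rho>0$ and $x^1=z^1\in\mathbb R^n$, and call the oracle at $z^1$. Put $I^1=\{1\}$ and $k=1$.

**Step 1:** Put $\rho_k=\rho\exp(-2^{\lceil\log_2k\rceil}/80)$. Stop if $g^k=0$ or if $C_k(I^k)$ has empty interior.

**Step 2:** Find $p^k=(y^k,t_k)$ and $Q_k$ such that

$$E(p^k,Q_k)\subset C_k(I^k),\qquad w_k:=\Phi(p^k,Q_k)\le V(C_k(I^k))+\tfrac1{60}.$$

Put $z^{k+1}=x^1+\rho_ky^k/t_k$.

**Step 3:** Call the oracle at $z^{k+1}$. Put $x^{k+1}=z^{k+1}$ if $f(z^{k+1})<f(x^k)$ (descent step), and $x^{k+1}=x^k$ otherwise (null step).

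**Step 4:** Choose $\hat I^k\subset I^k$ such that $w_k\le V(C_k(\hat I^k))+\frac1{60}$.

**Step 5:** Put $I^{k+1}=\hat I^k\cup\{k+1\}$, replace $k$ by $k+1$, and return to Step 1.

**Remark 1.** The center $p^k$ is an interior point of the cone, so $t_k>0$. Lemma 3.4 shows that the algorithm can stop only when $x^k$ is optimal. In that case we put $x^j=x^k$ for $j>k$.

**Remark 2.** In the variables $p$ and $B=Q^{1/2}$, problem (5) is convex. Up to a constant, it minimizes $\|p\|^2+\operatorname{tr}B^2-2\ln\det B$ subject to $\langle a,p\rangle+\|Ba\|\le0$ for each of the $|I^k|+1$ normals $a$ in (4). The accuracy required in Step 2 does not depend on $\varepsilon$, $n$ or $k$. The choice $\hat I^k=I^k$ is always allowed. If (5) is solved exactly, all inactive cuts may be discarded, since this does not change the optimal value of a convex program.

## 3. Convergence analysis

As in [11, 19], the analysis follows a number $w_k$ obtained from the subproblem. Here $w_k$ grows by a fixed amount at descent and null steps alike, as long as the scale $\rho_k$ is unchanged. We first record three properties of $\Lambda_\nu$.

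**Lemma 3.1.** *Let $s>0$.*

(a) *For every integer $q\ge1$, $\Lambda_\nu(qs)\le q\Lambda_\nu(s)$.*

(b) *If $\xi_1,\dots,\xi_l\in\mathcal G_\nu$ and $l\le k$, then $\ln\det\big(\mathrm{Id}+\frac sk\sum_i\xi_i\xi_i^T\big)\le\Lambda_\nu(s)$.*

(c) *$\Lambda_\nu(s)\le\ln2+\max_{0\le m\le n}\ln\big(\Delta_m(2s)^m/m!\big)$.*

*Proof.* (a) Fischer's determinant inequality gives $\Delta_{i+j}\le\Delta_i\Delta_j$. Hence

$$\frac{\Delta_m(s+s')^m}{m!}\le\sum_{i+j=m}\frac{\Delta_is^i}{i!}\,\frac{\Delta_j(s')^j}{j!}.$$

Summing over $m$ shows that $\Lambda_\nu$ is subadditive.

(b) Let $X$ have columns $\xi_i$. The determinant equals $\det(\mathrm{Id}+\frac skX^TX)$. Its expansion in principal minors of $X^TX$ is at most $\sum_m\binom lm(s/k)^m\Delta_m$. Now use $\binom lm\le k^m/m!$ and $\Delta_m=0$ for $m>n$.

(c) Write the $m$th term in (2) as $2^{-m}\Delta_m(2s)^m/m!$ and use $\sum_m2^{-m}\le2$. □

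The next lemma is the main geometric step. Its constant does not depend on the dimension.

**Lemma 3.2.** *Let a closed convex set $C\subset\mathbb R^{n+1}$ contain $E(p,Q)$ and $E(p',Q')$. If $p$ is not an interior point of $E(p',Q')$, then*

$$\Phi(p,Q)+\Phi(p',Q')\ge2V(C)+2\ln\tfrac98 .$$

*Proof.* Put $\bar p=(p+p')/2$, $h=(p'-p)/2$ and $\pi(a)=\sup_{c\in C}\langle a,c-\bar p\rangle$. An ellipsoid $E(\bar p,M)$ lies in $C$ if and only if $\|a\|_M\le\pi(a)$ for all $a$ with $\pi(a)<\infty$. For such $a$, the two given inclusions yield

$$\|a\|_Q\le\pi(a)+\langle a,h\rangle,\qquad \|a\|_{Q'}\le\pi(a)-\langle a,h\rangle .\tag{6}$$

By simultaneous diagonalization, $Q=LL^T$ and $Q'=LS^2L^T$, where $L$ is invertible and $S$ is diagonal with entries $\lambda_j>0$. We construct a positive definite $M$ such that

$$E(\bar p,M)\subset C,\qquad M\preceq\tfrac12(Q+Q')+hh^T,\qquad \det M\ge\tfrac98\sqrt{\det Q\,\det Q'} .\tag{7}$$

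*Case 1: some $\lambda_j\le\frac12$.* Take $M=\frac14L(\mathrm{Id}+S)^2L^T$. The triangle inequality and (6) give

$$\|a\|_M\le\tfrac12(\|a\|_Q+\|a\|_{Q'})\le\pi(a).$$

The second property in (7) follows from $(1+\lambda)^2/4\le(1+\lambda^2)/2$. Finally,

$$\frac{\det M}{\sqrt{\det Q\,\det Q'}}=\prod_j\frac{(1+\lambda_j)^2}{4\lambda_j}.$$

Every factor is at least $1$, and a factor with $\lambda_j\le\frac12$ is at least $\frac98$.

*Case 2: all $\lambda_j>\frac12$.* Take $M=LSL^T+hh^T$. The Cauchy–Schwarz inequality and the product of the two inequalities (6) give

$$\|a\|_M^2=\langle L^Ta,SL^Ta\rangle+\langle a,h\rangle^2\le\|a\|_Q\|a\|_{Q'}+\langle a,h\rangle^2\le\pi(a)^2 .$$

The second property follows from $\lambda\le(1+\lambda^2)/2$. Put $v=L^{-1}h$. The assumption on $p$ says that $4\|S^{-1}v\|^2\ge1$. Since $S^{-1}\succeq\frac12S^{-2}$,

$$\frac{\det M}{\sqrt{\det Q\,\det Q'}}=1+\langle S^{-1}v,v\rangle\ge\frac98 .$$

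So (7) holds in both cases. Together with $\|\bar p\|^2+\|h\|^2=\frac12(\|p\|^2+\|p'\|^2)$, it gives

$$V(C)\le\Phi(\bar p,M)\le\tfrac12\big(\Phi(p,Q)+\Phi(p',Q')\big)-\ln\tfrac98 .\qquad\square$$

**Lemma 3.3.** *If Step 2 is executed at iteration $k+1$ and $\rho_{k+1}=\rho_k$, then $w_{k+1}\ge w_k+\frac15$.*

*Proof.* Let $C=C_k(\hat I^k)$. It contains $C_k(I^k)$. It also contains $C_{k+1}(I^{k+1})$, because $f(x^{k+1})\le f(x^k)$ and $\hat I^k\subset I^{k+1}$. Thus it contains both $E(p^k,Q_k)$ and $E(p^{k+1},Q_{k+1})$.

Consider the linear function that defines constraint $k+1$ of $C_{k+1}(I^{k+1})$. It is nonzero because $g^{k+1}\ne0$, so it is negative in the interior of $E(p^{k+1},Q_{k+1})$. Its value at $p^k$ is

$$t_k\big(f(z^{k+1})-f(x^{k+1})\big)\ge0 .$$

Lemma 3.2 therefore applies, and by Step 4,

$$w_k+w_{k+1}\ge2\big(w_k-\tfrac1{60}\big)+2\ln\tfrac98 .$$

The claim follows from $2\ln\frac98-\frac1{30}>\frac15$. □

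In the other direction, any point better than $x^k$ gives an upper bound on $w_k$.

**Lemma 3.4.** *Suppose that iteration $k$ is reached and $f(u)<f(x^k)$. Put*

$$\xi_i=\frac{g^i}{f(x^k)-\ell_i(u)},\qquad i\in I^k .$$

*Then the algorithm does not stop at iteration $k$, and for every $\tau>0$,*

$$w_k\le\frac{3(\rho_k^2+\|u-x^1\|^2)}{\tau^2}+\ln\det\Big(\mathrm{Id}+\tau^2\sum_{i\in I^k}\xi_i\xi_i^T\Big)+\ln\frac{\tau^2}{\rho_k^2}-\frac{59}{60}.\tag{8}$$

*Proof.* The denominators are positive since $\ell_i(u)\le f(u)$. Also $g^k\ne0$, because $f(z^k)\ge f(x^k)>f(u)$. Put

$$\theta=\frac{\rho_k}{\tau},\qquad b=\frac{u-x^1}{\rho_k},\qquad H=\mathrm{Id}+\tau^2\sum_{i\in I^k}\xi_i\xi_i^T,$$

and define

$$p=\sqrt2\,\theta\begin{pmatrix}b\\1\end{pmatrix},\qquad W=\begin{pmatrix}H^{-1/2}&\theta b\\0&\theta\end{pmatrix},\qquad Q=WW^T .$$

The points of $E(p,Q)$ are the pairs $(y,t)$ with

$$t=\theta(\sqrt2+\beta),\qquad y=tb+H^{-1/2}v,\qquad \|v\|^2+\beta^2\le1 .$$

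They all have $t>0$. From $H\succeq\tau^2\xi_i\xi_i^T$ we get $\tau\|H^{-1/2}\xi_i\|\le1$. After division by $f(x^k)-\ell_i(u)$, the left side of the $i$th constraint in (4) becomes

$$\rho_k\langle\xi_i,y-tb\rangle-t=\theta\big(\tau\langle H^{-1/2}\xi_i,v\rangle-\beta-\sqrt2\big)\le\theta\big(\|v\|+|\beta|-\sqrt2\big)\le0 .$$

Hence $E(p,Q)\subset C_k(I^k)$, and the algorithm does not stop. Moreover,

$$\|p\|^2=2\theta^2(1+\|b\|^2),\qquad \operatorname{tr}Q\le n+\theta^2(1+\|b\|^2),\qquad \det Q=\theta^2/\det H .$$

Substituting these in $w_k\le\Phi(p,Q)+\frac1{60}$ gives (8). □

The two estimates on $w_k$ now give the main result.

**Theorem 3.5.** *Let $\nu$ be any seminorm on $\mathbb R^n$, let $D,\varepsilon>0$, and let $f\in\mathcal F(\nu,D,\varepsilon)$. Run the algorithm with any $\rho>0$. If*

$$k\ge9600\,\Lambda_\nu\!\left(\frac{D^2}{\varepsilon^2}\right)+160\left|\ln\frac D\rho\right|+480,\tag{9}$$

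*then $f(x^k)-f^*<\varepsilon$.*

*Proof.* Write $\Lambda=\Lambda_\nu(D^2/\varepsilon^2)$, take $u$ from (3), and assume that $f(x^k)\ge f^*+\varepsilon$. Let $K$ be the largest power of two not exceeding $k$. By (9),

$$K>4800\Lambda+80|\ln(D/\rho)|+240 .\tag{10}$$

For $j\le K$ we have $f(x^j)\ge f^*+\varepsilon>f(u)$, so the algorithm does not stop at any of these iterations. For $K/2<j\le K$ the scale $\rho_j$ equals $\rho_K=\rho\exp(-K/80)$, which is at most $D$ by (10). Lemma 3.3 and $w_{K/2+1}\ge0$ give

$$w_K\ge\frac K{10}-\frac15 .\tag{11}$$

Let $\xi_i$ be the vectors of Lemma 3.4 at iteration $K$. If $\nu(d)<\varepsilon$, then

$$\ell_i(u)+\langle g^i,d\rangle\le f(u+d)<f(x^K),$$

that is, $\langle\xi_i,d\rangle<1$. By homogeneity, $\varepsilon\xi_i\in\mathcal G_\nu$.

Apply (8) with $\tau^2=240D^2/K$, noting that $\tau\le D$ by (10). The first term is at most $6D^2/\tau^2=K/40$. By Lemma 3.1(b) and (a), the second is at most $\Lambda_\nu(240D^2/\varepsilon^2)\le240\Lambda$. The third is at most $2\ln(D/\rho)+K/40$. Hence

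$$w_K\le\frac K{20}+240\Lambda+2\ln\frac D\rho-\frac{59}{60}.$$

With (11) this yields $K<4800\Lambda+40|\ln(D/\rho)|$, which contradicts (10). □

The iterates do not depend on $\nu$, $D$ or $\varepsilon$, so one run satisfies (9) for all admissible triples at once. We evaluate the leading term in three cases.

**Corollary 3.6.** *Let $f$ have a minimizer $x^*$ with $\|x^*-x^1\|\le D$. In each case below, Theorem 3.5 applies with a value $\Lambda=\Lambda_\nu(D^2/\varepsilon^2)$ that satisfies the stated bounds.*

(a) *If $f$ is $G$-Lipschitz on the ball of radius $\varepsilon/G$ about $x^*$, then*

$$\Lambda\le\min\left\{\frac{G^2D^2}{\varepsilon^2},\ n\ln\Big(1+\frac{3G^2D^2}{n\varepsilon^2}\Big)\right\}.$$

(b) *If $|f(x)-f(y)|\le\|A(x-y)\|$ for all $x,y$, where $A$ has singular values $G_1\ge\dots\ge G_n\ge0$, then*

$$\sum_{i=1}^n\ln_+\frac{G_i^2D^2}{i\,\varepsilon^2}\le\Lambda\le\ln2+\sum_{i=1}^n\ln_+\frac{2G_i^2D^2}{i\,\varepsilon^2}.\tag{12}$$

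*If in addition $G_i\le Gi^{-\alpha}$ for all $i$, with $\alpha\ge0$, then*

$$\Lambda\le(1+2\alpha)(GD/\varepsilon)^{2/(1+2\alpha)} .$$

(c) *If $f(x)=\frac1l\sum_{j=1}^l\phi_j(\langle a_j,x\rangle)$, where each $\phi_j:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz and $\frac1l\sum_j\|a_j\|^2\le G^2$, then $\Lambda\le2GD/\varepsilon$.*

*Proof.* Put $s=D^2/\varepsilon^2$ and take $u=x^*$. For $\nu=\|A\,\cdot\|$, the set $\mathcal G_\nu$ is the image of the unit ball under $A^T$. This map multiplies $m$-dimensional volumes by at most $G_1\cdots G_m$. Hence

$$\Delta_m=G_1^2\cdots G_m^2,\tag{13}$$

and the maximum is attained by the $m$ longest principal semi-axes of $\mathcal G_\nu$, which are orthogonal.

(a) Take $A=G\cdot\mathrm{Id}$, so that $\Delta_m=G^{2m}$. The first bound follows from the exponential series. For the second, note that

$$m!\binom nm\ge(n!)^{m/n}\ge(n/3)^m .$$

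Thus $1/m!\le\binom nm(3/n)^m$, and the binomial theorem applies.

(b) The numbers $G_i^2s/i$ are nonincreasing. So the logarithm of the largest term in (2) is the left side of (12). The right side follows in the same way from Lemma 3.1(c). With $r=1+2\alpha\ge1$, the last claim follows from

$$\sum_m\frac{(G^2s)^m}{(m!)^r}\le\Big(\sum_m\frac{(G^2s)^{m/r}}{m!}\Big)^r\le\exp\big(r(G^2s)^{1/r}\big).$$

(c) Let $A$ have rows $a_j^T/\sqrt l$. The Cauchy–Schwarz inequality gives the hypothesis of (b). Also $iG_i^2\le\operatorname{tr}A^TA\le G^2$, so we may take $\alpha=\frac12$. □

Part (c) covers least absolute deviations and the hinge loss. The algorithm sees only values and subgradients of $f$, and has no access to the $a_j$ or $\phi_j$.

## 4. Worst-case test

We test the estimate (9) against functions built to resist a given method. A deterministic method chooses each trial point from the earlier oracle answers, and it may know $\nu$, $D$ and $\varepsilon$. For $\mathcal C=\mathcal F(\nu,D,\varepsilon)$ or $\mathcal C=\mathcal L(\nu,D)$, let $N(\mathcal C)$ be the least $N$ such that some deterministic method has an $\varepsilon$-solution among its first $N$ trial points, for every $f\in\mathcal C$ and every subgradient oracle. An output that has not been evaluated counts as one more trial point. By Theorem 3.5, $N(\mathcal C)$ is finite. We abbreviate the two classes to $\mathcal F$ and $\mathcal L$ and translate so that $x^1=0$.

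Both constructions below are versions of the resisting oracle of Nemirovski and Yudin [15]. We start from a convex function $f_0$. After seeing $z^k$, we choose an affine function $\psi_k$ and return the value and a subgradient of

$$f_k=\max\{f_0,\psi_1,\dots,\psi_k\}$$

at $z^k$. A repeated point receives its earlier answer. We shall ensure that

$$\psi_j(z^k)\le f_k(z^k)\qquad\text{for all }j>k .\tag{14}$$

The final function $f$ then satisfies $f\ge f_k$, with equality at $z^k$. So all answers are valid for $f$.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_m\in\mathcal G_\nu$ and $b_1,\dots,b_m>0$. Suppose that the image of $\{x:\|x\|\le D\}$ under $x\mapsto(\langle\xi_i,x\rangle)_{i\le m}$ contains $\prod_i[-b_i,b_i]$. Then*

$$N(\mathcal L)\ge1+\sum_{i=1}^m\log_8\frac{b_i}{2\varepsilon}.$$

*Proof.* Fix a method attaining $N=N(\mathcal L)$, and let $f_0=0$. For each $i$ keep a triple $(c_i,h_i,\theta_i)$, initially $(0,b_i,1)$, and the function

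$$P_i(x)=\theta_i\big(|\langle\xi_i,x\rangle-c_i|+h_i/2\big).$$

Given $z^k$, choose $i$ maximizing $P_i(z^k)$, and choose $\sigma\in\{-1,1\}$ with $\sigma(\langle\xi_i,z^k\rangle-c_i)\ge0$. Put

$$\psi_k(x)=\theta_i\big(\sigma(\langle\xi_i,x\rangle-c_i)+h_i/2\big).$$

Then replace the $i$th triple by $(c_i-3\sigma h_i/4,\ h_i/4,\ \theta_i/2)$.

In terms of the old triple, the new $P_i(x)$ is at most $\frac{\theta_i}2(|\langle\xi_i,x\rangle-c_i|+7h_i/8)$. Thus no $P_i$ ever increases. When $\psi_k$ is chosen, $\psi_k\le\max_iP_i$ everywhere, with equality at $z^k$. This proves (14).

For each $i$ the intervals $[c_i-h_i,c_i+h_i]$ are nested. The function $\psi_k$ is nonpositive whenever $\langle\xi_i,x\rangle$ lies in the interval produced at step $k$. By hypothesis, some $u$ with $\|u\|\le D$ has every $\langle\xi_i,u\rangle$ in its last interval. Hence $f=f_N$ satisfies $f(u)=0=f^*$. All slopes of $f$ belong to $\mathcal G_\nu$, so $f\in\mathcal L$.

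It follows that $f(z^k)<\varepsilon$ for some $k\le N$. If the index $i$ was chosen $n_i$ times before step $k$, then at that step

$$\varepsilon>P_i(z^k)\ge\theta_ih_i/2=b_i8^{-n_i}/2 .$$

Since $\sum_in_i=k-1\le N-1$, the claim follows. □

On the larger class $\mathcal F$, linear independence can replace the box.

**Lemma 4.2.** *For $1\le m\le n$ with $\Delta_m>0$,*

$$N(\mathcal F)\ge1+\frac1{2\ln4}\ln\left[\Delta_m\Big(\frac{D^2}{16m\varepsilon^2}\Big)^m\right].$$

*Proof.* Let $\xi_1,\dots,\xi_m$ attain $\Delta_m$, and let $e_1,\dots,e_m$ be their Gram–Schmidt orthonormalization. Put $b_i=\langle\xi_i,e_i\rangle D/\sqrt m>0$, so that $\prod_ib_i^2=\Delta_m(D^2/m)^m$. Let $n_i$ be the least nonnegative integer with $b_i4^{-n_i}<4\varepsilon$, and let $T=\sum_in_i$. Then $T\ge\sum_i\log_4(b_i/(4\varepsilon))$. It suffices to make the first $T$ trial points of any given method fail, and we may assume $T\ge1$. Set

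$$R=\varepsilon+\max_{\|x\|\le D}\nu(x),\qquad \theta_k=(1+2R/\varepsilon)^{T-k},\qquad f_0(x)=\theta_1\max\{0,\nu(x)-R\}.$$

We fix numbers $u_1,\dots,u_m$ in $m$ stages. Stage $i$ starts with $c=\sum_{j<i}u_j\langle\xi_i,e_j\rangle$ and $h=b_i$, and handles the next $n_i$ trial points. Given $z^k$, choose $\sigma\in\{-1,1\}$ with $\sigma(\langle\xi_i,z^k\rangle-c)\ge0$, put

$$\psi_k(x)=\theta_k\big(\sigma(\langle\xi_i,x\rangle-c)+\varepsilon\big),$$

and replace $(c,h)$ by $(c-3\sigma h/4,\ h/4)$. The intervals $[c-h,c+h]$ are nested. At the end of the stage we can therefore choose $u_i$ with $|u_i|\le D/\sqrt m$ such that $\sum_{j\le i}u_j\langle\xi_i,e_j\rangle$ equals the last value of $c$.

Let $u=\sum_iu_ie_i$. Then $\|u\|\le D$. Since $\langle\xi_i,e_j\rangle=0$ for $j>i$, the number $\langle\xi_i,u\rangle$ lies in all intervals of stage $i$. When $\psi_k$ was chosen we had $h\ge4\varepsilon$, so $\psi_k(u)\le\theta_k(\varepsilon-h/2)\le-\theta_k\varepsilon$. Hence

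$$\psi_k(x)\le\theta_k\big(\nu(x-u)-\varepsilon\big)\qquad\text{for all }x.\tag{15}$$

Thus $f=f_T$ is nonnegative and vanishes wherever $\nu(x-u)\le\varepsilon$. So $f^*=0$ and $f\in\mathcal F$.

To check (14), put $F=f_k(z^k)/\theta_k$. Then $F\ge\varepsilon$ and $F\ge\nu(z^k)-R$. For $j>k$, (15) gives

$$\psi_j(z^k)\le\theta_{k+1}\big(\nu(z^k)+R\big)\le\theta_{k+1}(F+2R)\le\theta_{k+1}(1+2R/\varepsilon)F=f_k(z^k).$$

Finally, $f(z^k)\ge\theta_k\varepsilon\ge\varepsilon$ for every $k\le T$. □

**Theorem 4.3.** *Let $\nu$ be a seminorm on $\mathbb R^n$, let $D,\varepsilon>0$, and put $\Lambda=\Lambda_\nu(D^2/\varepsilon^2)$.*

(a) *$N(\mathcal F)\ge\Lambda/400$.*

(b) *If $\nu=\|A\,\cdot\|$ for a matrix $A$, then $N(\mathcal L)\ge\Lambda/400$.*

(c) *For every $\nu$, $N(\mathcal L)\ln\big(9N(\mathcal L)\big)\ge\Lambda/450$.*

*Proof.* Put $s=D^2/\varepsilon^2$, and let $N\ge1$ denote the complexity in question.

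(a), (b) For each $m\ge1$ with $\Delta_m>0$ we have

$$\ln\big[\Delta_m(s/(16m))^m\big]\le2(N-1)\ln8 .\tag{16}$$

In case (a) this follows from Lemma 4.2. In case (b) it follows from (13) and Lemma 4.1, applied to the $m$ longest principal semi-axes of $\mathcal G_\nu$ with $b_i=G_iD/\sqrt m$.

Since $m!\ge(m/3)^m$, we have $(s/48)^m/m!\le(s/(16m))^m$. Lemma 3.1(a), (c) and (16) now give

$$\Lambda\le96\,\Lambda_\nu(s/96)\le96\big(\ln2+2(N-1)\ln8\big)\le400N .$$

(c) We find a box by a selection argument from Bourgain and Tzafriri [1]; for the link between shattering and oracle lower bounds, see [20]. Let $m\ge1$ and $\Delta_m>0$, and put $\delta_m=\Delta_m/\Delta_{m-1}$. Take $\xi_1,\dots,\xi_m$ attaining $\Delta_m$, and let $\eta_1,\dots,\eta_m$ be the biorthogonal basis of their span. The number $\|\eta_i\|^2$ is a diagonal entry of the inverse Gram matrix, so it is at most $1/\delta_m$ by Cramer's rule.

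The mean of $\|\sum_i\sigma_i\eta_i\|^2$ over $\sigma\in\{-1,1\}^m$ is thus at most $m/\delta_m$. Hence more than $2^{m-1}$ sign vectors satisfy

$$\Big\|\sum_i\sigma_i\eta_i\Big\|^2\le2m/\delta_m .$$

Sauer's lemma [18] states that a family of more than $\sum_{i<l}\binom mi$ sign vectors realizes all sign patterns on some set $J$ of $l$ coordinates. It applies here with $l=\lceil m/2\rceil$.

Put $b=D\sqrt{\delta_m/(2m)}$. For the selected sign vectors, the points $b\sum_i\sigma_i\eta_i$ have norm at most $D$. By convexity, Lemma 4.1 applies to $(\xi_i)_{i\in J}$ with all $b_i=b$. It gives

$$\ln\frac{s\delta_m}{8m}\le\frac{4N\ln8}{m}\le\frac{9N}m .$$

Using this for each $j\le m$, together with $\ln3>1$, we get

$$\ln\frac{\Delta_m(s/24)^m}{m!}=\sum_{j=1}^m\ln\frac{s\delta_j}{24j}\le\sum_{j=1}^{9N}\Big(\frac{9N}j-1\Big)\le9N\ln(9N).$$

By Lemma 3.1(a) and (c),

$$\Lambda\le48\,\Lambda_\nu(s/48)\le48\big(\ln2+9N\ln(9N)\big)\le450N\ln(9N).\qquad\square$$

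Theorems 3.5 and 4.3(a) show that $N(\mathcal F)$ equals $1+\Lambda_\nu(D^2/\varepsilon^2)$ up to absolute factors. Part (b) and (12) show that the exponent $2/(1+2\alpha)$ in Corollary 3.6(b) cannot be lowered for deterministic methods. Indeed, let $G_i=Gi^{-\alpha}$ and $n\ge(GD/\varepsilon)^{2/(1+2\alpha)}$. Then every index $i\le\frac12(GD/\varepsilon)^{2/(1+2\alpha)}$ contributes at least $\ln2$ to the left side of (12).

## 5. Conclusions

Letting the Chebyshev center subproblem choose its metric and its proximal weight replaces the estimate $O(1/\varepsilon^3)$ of [19] by (9). For the Euclidean norm, the leading term has the optimal order found in [23]. For every other seminorm, the same run attains the optimal deterministic order on $\mathcal F(\nu,D,\varepsilon)$. A poor choice of $\rho$ costs only an additive logarithm, which does not depend on $\varepsilon$.

The estimate (9) fails for pc³pa itself, so some change of algorithm is needed. Take $f(x)=2\varepsilon|x-1|$ on $\mathbb R$ and $x^1=0$. If the proximity parameters of pc³pa are at least $\mu_{\min}$, each of its steps has length at most $\varepsilon/\mu_{\min}$. It therefore needs at least $\mu_{\min}/(2\varepsilon)$ iterations. In (9), the choices $\nu=2\varepsilon|\cdot|$ and $D=1$ give $\Lambda_\nu(D^2/\varepsilon^2)=\ln5$.

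Our results count oracle calls in exact arithmetic. The subproblem (5) is more expensive than the quadratic program of pc³pa, the constants have not been optimized, and we report no numerical experiments. We do not claim that the additive term $|\ln(D/\rho)|$ is best possible. We also leave open whether the logarithm in Theorem 4.3(c) can be removed.

## REFERENCES

[1] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.*, 57 (1987), 137–224.

[2] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[3] N. Cesa-Bianchi, A. Conconi and C. Gentile, A second-order perceptron algorithm, *SIAM J. Comput.*, 34 (2005), 640–668.

[4] K. Crammer, M. Mohri and F. Pereira, Gaussian margin machines, in *Proceedings of AISTATS*, 2009.

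[5] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, *SIAM J. Optim.*, 33 (2023), 424–454.

[6] J. Elzinga and T. G. Moore, A central cutting plane algorithm for the convex programming problem, *Math. Program.*, 8 (1975), 134–145.

[7] E. Gladin, Dimension-adaptive accuracy certificates for convex optimization, arXiv:2610.11448, 2026.

[8] J. Grand-Clément, J. Kwon and F. Orabona, Conic-lifting for learning-rate-free convex optimization, arXiv:2610.39531, 2026.

[9] L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878, 2026.

[10] L. G. Khachiyan, An inequality for the volume of inscribed ellipsoids, *Discrete Comput. Geom.*, 5 (1990), 219–222.

[11] K. C. Kiwiel, Efficiency of proximal bundle methods, *J. Optim. Theory Appl.*, 104 (2000), 589–603.

[12] Y. T. Lee, A. Sidford and S. C.-W. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, in *Proceedings of FOCS*, 2015.

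[13] J. Liang and R. D. C. Monteiro, A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes, *SIAM J. Optim.*, 31 (2021), 2955–2986.

[14] D. Martínez-Rubio and C. Guzmán, Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates, arXiv:2609.20701, 2026.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] A. Ouorou, A proximal cutting plane method using Chebychev center for nonsmooth convex optimization, *Math. Program.*, 119 (2009), 239–271.

[17] A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, *Math. Program.*, 199 (2023), 305–341.

[18] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A*, 13 (1972), 145–147.

[19] J. Shen, J. Lv, F.-F. Guo, Y.-L. Gao and R. Zhao, A new proximal Chebyshev center cutting plane algorithm for nonsmooth optimization and its convergence, *J. Ind. Manag. Optim.*, 14 (2018), 1143–1155.

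[20] N. Srebro and K. Sridharan, On convex optimization, fat shattering and learning, technical note, 2012.

[21] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.*, 37 (1988), 226–230.

[22] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.*, 73 (1996), 291–341.

[23] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.
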